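\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand\spn[1]{{\left\|#1\right\|_{sp}}}
\newcommand\Z{\mathbb{Z}}
\newcommand\R{\mathbb{R}}

\title{On Horizon-Independent Periods for Non-Stationary Policies \\ in Discounted Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study Value Iteration with errors bounded by $\epsilon$ on a $\gamma$-discounted Markov Decision Process, and the policy that cycles through its last $m$ greedy policies. The known asymptotic bound on the loss of this policy is $\frac{\gamma\epsilon}{(1-\gamma)(1-\gamma^m)}$. For fixed $m$ it is quadratic in the horizon $H=\frac1{1-\gamma}$, and it is tight when the number of states is unrestricted. We show that on $n$-state problems the exponent $2$ can be lowered if and only if $m$ is a multiple of $\mathrm{lcm}(1,\dots,n)$. If $m$ is a multiple of $M_n=\prod_{p\text{ prime}}p^{\lfloor n/p\rfloor}$, the asymptotic loss is at most $C_n\frac{\gamma}{1-\gamma}\epsilon$, where $C_n$ depends only on $n$. A loss linear in the horizon, previously guaranteed only for periods of order $H$, is thus obtained with a period that does not depend on $\gamma$. The divisibility condition is necessary when $n$ is prime, and necessary up to one state in general. Between the two regimes, each of $\frac32,\frac54,\frac98,\dots$ occurs as an exact worst-case exponent.
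\end{abstract}

\vspace{1cm}
Fix a finite Markov Decision Process (MDP) with discount factor $\gamma\in(0,1)$, horizon $H=\frac1{1-\gamma}$ and optimal value $v_*$. Let $T_\pi$ be the Bellman operator of a policy $\pi$, and let $Tv=\max_\pi T_\pi v$. Starting from any $v_0$, a run of approximate Value Iteration produces
\[
\pi_{j+1}\text{ such that }T_{\pi_{j+1}}v_j=Tv_j,\qquad v_{j+1}=Tv_j+\epsilon_{j+1}.
\]
Ties are broken arbitrarily and the errors may be adversarial. We write $\|\cdot\|$ for the max-norm and $\spn{f}=\max f-\min f$. The run is stopped at iteration $k$, the number $\epsilon$ bounds $\spn{\epsilon_j}$ for $1\le j<k$, and $\Delta=\spn{v_*-v_0}$. For $1\le m\le k$, the policy $\pi_{k,m}$ plays $\pi_k,\pi_{k-1},\dots,\pi_{k-m+1}$ and then starts over. Its reference guarantee is the following.

\begin{theorem}[Scherrer \cite{scherrer}; see also \cite{sl}]
\label{known}
For all $1\le m\le k$,
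\begin{equation}
\|v_*-v_{\pi_{k,m}}\|\le\frac1{1-\gamma^m}\left(\frac{\gamma-\gamma^k}{1-\gamma}\epsilon+\gamma^k\Delta\right).\label{old}
\end{equation}
\end{theorem}

For large $k$ and $m\le H$ this is of order $H^2\epsilon/m$, so a loss of order $H\epsilon$ is guaranteed only if about $H$ policies are stored. Lesner and Scherrer \cite[Theorem 3]{ls} showed that the error term is attained for all $k$ and $m$, using a chain whose length grows with $k$. This leaves open what happens with a given number $n$ of states. The answer depends on the arithmetic of $m$. Let
\[
L_n=\mathrm{lcm}(1,\dots,n),\qquad M_n=\prod_{p\text{ prime}}p^{\lfloor n/p\rfloor}.
\]
Then $L_n$ divides $M_n$, which divides $n!$. We first identify the periods for which nothing can be gained.

\begin{proposition}
\label{tight}
If $L_n\nmid m$, then for all $\gamma$ and all $k\ge m$ there are a deterministic MDP with at most $n$ states and a run with $\epsilon=1$ and $\Delta=H$ for which \eqref{old} is an equality.
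\end{proposition}

\begin{proof}
Pick $q\le n$ with $q\nmid m$, and take $\Z/q\Z$ as the state space. From $z$ one may move to $z-1$ with reward $0$, or to any state with reward $-\gamma H$. Thus $v_*=0$. Let $v_j=H\mathbf 1_{\{j\}}$. Then $Tv_{j-1}=\gamma H\mathbf 1_{\{j\}}$, so this is a run with $\epsilon_j=\mathbf 1_{\{j\}}$. A greedy policy $\pi_j$ is to go to $j-1$ from every state, paying unless the current state is $j$. Started at $k-m\not\equiv k$, the policy $\pi_{k,m}$ pays at its first step and is back at $k-m$ after $m$ steps. Its loss is $\gamma H/(1-\gamma^m)$, which is the right side of \eqref{old}.
\end{proof}

For every other period, Theorem~\ref{known} can be improved by a power of the horizon, with the same algorithm and the same output policy.

\begin{theorem}
\label{main}
There are an absolute constant $\kappa$ and constants $C_n$ depending only on $n$ such that, for every MDP with at most $n$ states, every run and all $1\le m\le k$,
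\begin{equation}
\|v_*-v_{\pi_{k,m}}\|\le K\,\frac{\gamma}{1-\gamma}\,\epsilon+\frac{\gamma^k}{1-\gamma^m}\,\Delta,\label{new}
\end{equation}
where one may take
\begin{itemize}
\item[(a)] $K=C_n$, if $M_n\mid m$;
\item[(b)] $K=1+65n^2\left(1+(2n)^{\kappa n}/m\right)\ln(2eH)$, if $M_n\mid m$;
\item[(c)] $K=C_n\bigl(1+H^{2^{-j}}/m\bigr)$, if $L_n^{\,j}\mid m$ for an integer $j\ge1$.
\end{itemize}
\end{theorem}

The term in $\Delta$ is that of Theorem~\ref{known}, whose own value of $K$ is about $H/m$ when $k$ is large and $m\le H$. The constants do not depend on the rewards, the transition probabilities or the number of actions, and no mixing assumption is made. The gain concerns horizons that are long compared with a function of $n$; by \cite{ls}, some such restriction is unavoidable. The constant $C_n$ comes from a compactness argument and we do not estimate it. Part (b) is the quantitative counterpart: a period $n^{O(n)}$ gives asymptotic loss $O(n^2\epsilon H\ln(2H))$.

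The next result shows that the condition $M_n\mid m$ can hardly be weakened.

\begin{proposition}
\label{counter}
Let $p$ be a prime, let $p^r$ be its smallest power that does not divide $m$, and let $m'=\max(m,2)$. For all $\gamma$ close enough to $1$, there are an MDP with $pr+1$ states and a run with $\epsilon=2r$ such that
\[
\limsup_{k\to\infty}\|v_*-v_{\pi_{k,m}}\|\ge\frac{\gamma^{m'+1}}{1-\gamma^{m'}}\,H^{2^{1-r}}\ \sim\ \frac1{m'}H^{1+2^{1-r}}\qquad(\gamma\to1).
\]
\end{proposition}

\begin{proof}
We make the iterates count in base $p$. Let $A_i=H^{2^{1-i}}$, so that $A_1=H$ and $A_{i+1}^2=A_i$, and assume $A_r\ge r$. Let $d_i(t)=\lfloor t/p^{i-1}\rfloor\bmod p$. The states are $o$ and the pairs $(i,z)$ with $1\le i\le r$ and $z\in\Z/p\Z$. Put
\[
v_t(o)=A_r,\qquad v_t(i,z)=A_i\,\mathbf 1[z=d_i(t)].
\]

An action at $(i,z)$ is described by a destination $z'$ and a set $\mathcal L$ of at most $r-1$ states $(j,y)$ with $j<i$. It has reward $-|\mathcal L|A_i$. It leads to each $(j,y)\in\mathcal L$ with probability $A_i/A_j\le1/A_i$, and to $(i,z')$ with the remaining probability $1-\lambda$, where $\lambda\le(r-1)/A_i$. The available actions are:
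\begin{itemize}
\item $z'=z-1$ and $\mathcal L=\{(j,p-1):j<i\}$;
\item $z'=z$ and $\mathcal L=\{(j,y)\}$, for each $j<i$ and $y\ne p-1$.
\end{itemize}
Call an action correct at time $t$ if $y=d_j(t)$ for all $(j,y)\in\mathcal L$. By the carry rule, some action is correct, and every correct action satisfies $v_t(i,z')=v_{t+1}(i,z)$. Its one-step value with respect to $v_t$ is therefore
\[
-(1-\gamma)|\mathcal L|A_i+\gamma(1-\lambda)v_{t+1}(i,z)\ \in\ [\,v_{t+1}(i,z)-2r,\ v_{t+1}(i,z)\,].
\]
An incorrect action has value at most $-|\mathcal L|A_i+(|\mathcal L|-1)A_i+A_i=0$. Finally, give $o$ two actions with reward $0$, leading to $o$ and to $(r,0)$. Give $(r,0)$ one more action, leading to $o$ with reward $-\gamma A_r$; its one-step value is $0$. Altogether $0\le v_{t+1}-Tv_t\le2r$, so $(v_t)$ is a run with $\epsilon=2r$.

Take $k\equiv m\pmod{mp^r}$; these $k$ have disjoint windows $\{k-m+1,\dots,k\}$. We have $d_r(k-m)=0$ and $d_r(k)\ne0$. Hence we may let $\pi_{k-m+1}$ move from $o$ to $(r,0)$, let the other policies of the window stay at $o$, and let $\pi_k$ move from $(r,0)$ to $o$. Started at $(r,0)$, the policy $\pi_{k,m}$ pays $\gamma A_r$ every $m'$ steps. Since $v_*(r,0)\ge-\gamma A_r$, its loss is at least $\gamma^{m'+1}A_r/(1-\gamma^{m'})$.
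\end{proof}

Fix $n$ and $m$, and consider the worst asymptotic loss per unit of $\epsilon$ as $\gamma\to1$. The three results give the following picture.
\begin{itemize}
\item It is of order $H^2$ if $L_n\nmid m$, and $O(H^{3/2})$ otherwise.
\item It is $O(H)$ if $M_n\mid m$, and only if $L_n\mid m$ and $M_{n-1}\mid m$. For prime $n$ the two conditions coincide, since $M_n=nM_{n-1}$ and $n\nmid M_{n-1}$.
\item For $m=L_n^{\,j}$ it is exactly of order $H^{1+2^{-j}}$ whenever some prime satisfies $\sqrt n<p\le\frac{n-1}{j+1}$, because then $r=j+1$. Such a prime exists for all large $n$.
\end{itemize}
With seven states, for instance, the exponent is $2$ for $m=419$, $\frac32$ for $m=420$, and $1$ for $m=2520$.

\medskip
We turn to the proof of Theorem~\ref{main}, which consists in showing that the iterates are nearly periodic whatever the errors are. Duplicating states if needed, we assume that there are exactly $n$ of them. We may also assume $\epsilon>0$. We write $L=L_n$ and $M=M_n$.

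Call a bounded sequence $(x_t)_{t\in\Z}$ in $\R^n$ an \emph{$\epsilon$-orbit} if $\|x_{t+1}-F(x_t)\|\le\epsilon$ for all $t$, for some $F:\R^n\to\R^n$ that is monotone, has convex coordinates and commutes with the addition of constants. Define
\[
\Phi(h)=\sup_t\|x_{t+h}-x_t\|,\qquad \sigma(h)=\frac{\Phi(h)}h,\qquad f_{t,s}(h)=x_t(s)-x_{t+h}(s).
\]
The triangle inequality gives $\sigma(qh)\le\sigma(h)$ for integers $q,h\ge1$. The map $F$ is nonexpansive. Hence $(x_{t+qi})_{i\in\Z}$ is a $q\epsilon$-orbit, for the map $F^q$, and
\begin{equation}
\|x_{t+1}-x_{t'+1}\|\le\|x_t-x_{t'}\|+2\epsilon.\label{nonexp}
\end{equation}
Subgradients of the coordinates of $F$ are probability vectors. So there is a stochastic matrix $P_t$ with $F(y)\ge F(x_{t-1})+P_t(y-x_{t-1})$ for all $y$. Taking $y=x_{t-1+h}$ gives
\begin{equation}
f_{t,s}(h)\le\sum_{s'}P_t(s,s')f_{t-1,s'}(h)+2\epsilon\qquad\text{for all }h\in\Z.\label{conv}
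\end{equation}
It matters that the same matrix serves for all lags $h$.

\begin{lemma}
\label{reduce}
For every run there is an $\epsilon$-orbit of diameter at most $H\epsilon$ such that \eqref{new} holds with $K=1+\sigma(m)/\epsilon$.
\end{lemma}

\begin{proof}
As in \cite{scherrer}, shifting $v_0$ and the errors by constants leaves the greedy policies unchanged, so we may assume $\|v_*-v_0\|=\Delta/2$ and $\|\epsilon_j\|\le\epsilon/2$. We may also set $\epsilon_j=0$ for $j\ge k$. Let $w_t=v_*$ for $t\le0$ and $w_t=Tw_{t-1}+\epsilon_t$ for $t\ge1$, and put $x_t=w_t-v_*$. Then $\|x_t\|\le H\epsilon/2$, and $\|v_t-w_t\|\le\gamma^t\Delta/2$ for $t\ge0$. With $F(y)=T(v_*+y/\gamma)-v_*$ we have $\|x_{t+1}-F(\gamma x_t)\|\le\epsilon/2$ and $\|F(\gamma x_t)-F(x_t)\|\le(1-\gamma)\|x_t\|\le\epsilon/2$. So $x$ is an $\epsilon$-orbit.

Write $\pi=\pi_{k,m}$. Its value is the fixed point of the $\gamma^m$-contraction $T_{\pi_k}\cdots T_{\pi_{k-m+1}}$, which maps $v_{k-m}$ to within $(\gamma-\gamma^m)H\epsilon/2$ of $v_k$. Therefore
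\[
(1-\gamma^m)\|v_k-v_\pi\|\le\gamma^m\|v_k-v_{k-m}\|+(\gamma-\gamma^m)H\epsilon/2.
\]
Moreover $\|v_k-v_{k-m}\|\le\Phi(m)+(\gamma^k+\gamma^{k-m})\Delta/2$ and $\|v_*-v_k\|\le\gamma^k\Delta/2+\gamma H\epsilon/2$. Using $\gamma-\gamma^m\le\gamma(1-\gamma^m)$, we obtain
\[
\|v_*-v_\pi\|\le\gamma H\epsilon+\frac{\gamma^m}{1-\gamma^m}\Phi(m)+\frac{\gamma^k}{1-\gamma^m}\Delta.
\]
It remains to note that $1-\gamma^m\ge m(1-\gamma)\gamma^{m-1}$.
\end{proof}

We must therefore bound the speed $\sigma(m)$. The next lemma says that an orbit that moves at lag $M$ keeps moving at a comparable speed over longer lags. This is where the number $M_n$ arises.

\begin{lemma}
\label{short}
There is an absolute constant $\kappa_0\ge1$ such that, for every $\epsilon$-orbit and all integers $B\ge1$ and $W\ge4R$, where $R=(B+n)M$,
\[
\sigma(M)\le2\sigma(BM)+R^{\kappa_0}\bigl(\sigma(W)+W\epsilon\bigr).
\]
\end{lemma}

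\begin{proof}
Let $E=\sigma(W)+\epsilon$. In this proof, $O(E)$ denotes a quantity bounded in absolute value by $E$ times an absolute power of $R$. Fix a time $t_*$.

\emph{Step 1: a window where little changes.} Let $\omega_h$, $|h|\le R$, be independent and uniform on $[0,\delta]$, where $\delta=1/(12R^2)$. For each positive divisor $q$ of $M$ and $\theta=\pm q$, put
\[
\ell_\theta(t,s)=f_{t,s}(\theta)+\sum_{h\in q\Z,\,|h|\le R}\omega_hf_{t,s}(h),\qquad \Lambda_\theta(t)=\max_s\ell_\theta(t,s),\qquad N_q(t)=\|x_t-x_{t-q}\|.
\]
The weights in $\ell_\theta$ are nonnegative with sum at most $2$. By \eqref{nonexp} and \eqref{conv}, the functions $\Lambda_\theta(t)-4\epsilon t$ and $N_q(t)-4\epsilon t$ are nonincreasing. There are at most $3M$ of them. Each decreases by at most $4WE$ on $[t_*-W,t_*]$, because $|f_{t,s}(h)-f_{t-W,s}(h)|\le2\Phi(W)$. This interval contains at least $W/(8R)$ non-overlapping intervals of length $4R$. On one of them the expected total decrease is at most $96MRE$. Translate time so that this interval is $[-2R,2R]$; then $2R\le t_*\le W$. By Markov's inequality, with probability at least $3/4$,
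\begin{equation}
\text{every }\Lambda_\theta\text{ and every }N_q\text{ is constant up to }O(E)\text{ on }[-2R,2R].\label{flat}
\end{equation}

Given $\theta=\pm q$ and two pairs $(t,s)$, $(t',s')$ with $0\le t,t'\le R$, let $d$ be the maximum of $|f_{t,s}-f_{t',s'}|$ on $q\Z\cap[-R,R]$. Conditioning on all weights except the one at a maximizing lag shows that
\begin{equation}
|\ell_\theta(t,s)-\ell_\theta(t',s')|\ge\zeta\delta d\label{generic}
\end{equation}
fails with probability at most $2\zeta$. Take $\zeta^{-1}=16Mn^2(R+1)^2$. By a union bound, we can fix $\omega$ so that \eqref{flat} and all instances of \eqref{generic} hold.

\emph{Step 2: extremal states.} Let $q\mid M$ and $b=N_q(0)$. For some $s$, either $b=f_{0,s}(-q)$ or $b=f_{-q,s}(q)$. Take $\theta=-q$ in the first case and $\theta=q$ in the second. By \eqref{flat}, $|f_{t,s}(h)|\le Rb+O(E)$ for all $s$ when $|t|,|h|\le R$ and $q\mid h$. So for $|t|\le R$ the sum in the definition of $\ell_\theta$ is at most $b/4+O(E)$ in absolute value. It follows from \eqref{flat} that $\Lambda_\theta\ge3b/4-O(E)$ throughout the window. For $0\le i\le n$, let $\xi_i$ maximize $\ell_\theta(iq,\cdot)$. Then
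\begin{equation}
f_{iq,\xi_i}(\theta)\ge b/2-O(E),\label{fast}
\end{equation}
and, by \eqref{flat} and \eqref{generic},
\begin{equation}
f_{iq,\xi_i}=f_{jq,\xi_j}+O(E)\quad\text{on }q\Z\cap[-R,R],\qquad0\le i,j\le n.\label{same}
\end{equation}

\emph{Step 3: each factor of the period uses new states.} Say that $s$ is \emph{$q$-straight} if $t\mapsto x_t(s)$ is within $O(E)$ of an affine function on $q\Z\cap[-M,R]$. This property passes to multiples of $q$ with the same error. We maintain an integer $q=c_1\cdots c_l$ and a set $Z$ of $c_1+\dots+c_l$ states that are $q$-straight, starting from $q=1$ and $Z=\emptyset$. Any product of positive integers with sum at most $n$ divides $M$, because $p^e\mid c$ implies $e\le c/p$. So Step 2 applies to $q$.

Suppose that none of $\xi_0,\dots,\xi_n$ lies in $Z$. Choose a repetition $\xi_i=\xi_{i+c}$ with $c\ge1$ minimal. The states $\xi_i,\dots,\xi_{i+c-1}$ are distinct, so $|Z|+c\le n$ and $q'=cq$ divides $M$. Let $f=f_{iq,\xi_i}$. By definition $f_{iq+q',\xi_i}(h)=f(h+q')-f(q')$, so \eqref{same} gives
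\[
f(h+q')-f(h)=f(q')+O(E),\qquad h\in q\Z\cap[-R,R].
\]
Let $i\le j<i+c$, let $t$ and $t+q'$ lie in $q'\Z\cap[-M,R]$, and put $h=t-jq$. Both $h$ and $h+q'$ lie in $[-R,R]$, so \eqref{same} yields
\[
x_t(\xi_j)-x_{t+q'}(\xi_j)=f_{jq,\xi_j}(h+q')-f_{jq,\xi_j}(h)=f(q')+O(E).
\]
Summing over $t$ shows that these $c$ states are $q'$-straight. Add them to $Z$, replace $q$ by $q'$, and repeat. Errors do not accumulate between rounds, since each round uses only \eqref{flat} and \eqref{generic}.

As $Z$ grows at each round, eventually some $\xi_i$ lies in $Z$. The times $iq$, $iq+\theta$, $0$ and $BM$ all belong to $q\Z\cap[-M,R]$. The absolute slope of the affine function attached to $\xi_i$ is thus at least $b/(2q)-O(E)$ by \eqref{fast}, and at most $\sigma(BM)+O(E)$. Finally, \eqref{nonexp} gives $N_q(t)\le b+2W\epsilon$ for $0\le t\le t_*$. Hence
\[
\frac{\|x_{t_*}-x_{t_*-M}\|}M\le\frac{b+2W\epsilon}q\le2\sigma(BM)+O(E)+2W\epsilon.\qedhere
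\]
\end{proof}

In the other direction, a bounded orbit must slow down at long lags unless its speed is already comparable to the errors. We prove this in two forms. The first has no dependence on the diameter, and the second has explicit constants.

\begin{lemma}
\label{long}
There are an integer $Q\ge2$ and $\rho\in(0,1)$, depending only on $n$, such that every $\epsilon$-orbit satisfies $\sigma(Qh)\le\max\{(1-\rho)\sigma(h),\,\epsilon/\rho\}$ for all $h\ge1$.
\end{lemma}

\begin{proof}
Call \emph{$\rho$-system} a family of $2n$ functions $g_a$ on the nonnegative integers, with $g_a(0)=0$ and increments in $[0,2]$, such that $G(i,i')=\min_a\bigl(g_a(i')-g_a(i)\bigr)$ satisfies
\begin{equation}
G(i+u,i'+u)\le G(i,i')+2\rho u\qquad(0\le i\le i',\ u\ge0).\label{shift}
\end{equation}

\emph{Step 1: continuation.} We claim that for each $\beta\in(0,1)$ there is $\beta'>0$ with the following property. In any $\rho$-system with $\rho\le\beta'$, if $\tau\ge1/\beta'$ and $G(0,\tau)\le\beta'\tau$, then $G(0,\lceil\tau/\beta\rceil)\le\beta\lceil\tau/\beta\rceil$.

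Otherwise, take counterexamples with $\beta'\to0$, interpolate linearly, and rescale to $y\mapsto g_a(y\tau)/\tau$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to continuous nondecreasing functions. In the limit, $G(0,1)=0$, $G(0,1/\beta)\ge1$, and \eqref{shift} holds for real arguments with $\rho=0$. Let $y\ge1$ be the largest number with $G(0,y)=0$. Then $G(u,y+u)=0$ for all $u>0$. A single index $a$ attains this minimum along some sequence $1>u_1>u_2>\cdots\to0$. So $g_a$ is constant on $(0,y+u_1]$, and $G(0,y+u_1)=0$ by continuity. This contradicts the choice of $y$.

\emph{Step 2: counting scales.} Let $J=4^n$, $\beta_J=1/2$, and $\beta_{i-1}=\min(\beta_i',\beta_i/7)$ for $i=J,\dots,1$. Set $\rho=\beta_0$ and $Q=\lceil1/\rho\rceil$. We claim that no $\rho$-system satisfies both $G(0,Q)\le\rho Q$ and $G(0,\tau)/\tau\to1$ as $\tau\to\infty$.

Suppose that one does. Let $\tau_i\ge Q$ be the largest integer with $G(0,\tau_i)\le\beta_i\tau_i$. Step 1 gives $\tau_i\le\beta_j\tau_j$ for $i<j$. Define
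\[
\mathcal A_i=\{a:g_a(\tau_i)\le5\beta_i\tau_i\}.
\]
Fix $i<j$ and put $u=\tau_i$. By \eqref{shift}, some $a$ satisfies $g_a(\tau_j+u)-g_a(u)\le\beta_j\tau_j+2\rho u$. Then $g_a(\tau_j)\le2u+\beta_j\tau_j+2\rho u\le5\beta_j\tau_j$, so $a\in\mathcal A_j$. By maximality of $\tau_j$ we also have $g_a(\tau_j+u)>\beta_j(\tau_j+u)$. Hence $g_a(u)>(\beta_j-2\rho)u\ge5\beta_iu$, so $a\notin\mathcal A_i$. Thus $\mathcal A_0,\dots,\mathcal A_J$ are $4^n+1$ distinct subsets of a set with $2n$ elements, which is impossible.

\emph{Step 3: application to the orbit.} Suppose that the lemma fails at $h$. Then $\Phi(h)\ge h\sigma(Qh)>h\epsilon/\rho$, and some $t$ satisfies $\|x_t-x_{t-Qh}\|>(1-\rho)Q\Phi(h)$. For each state $s$ and each sign, put
\[
g_{s,\pm}(i)=i\pm\frac{x_t(s)-x_{t-ih}(s)}{\Phi(h)},\qquad\text{so that}\qquad G(i,i')=i'-i-\frac{\|x_{t-ih}-x_{t-i'h}\|}{\Phi(h)}.
\]
By \eqref{nonexp} this is a $\rho$-system. It has $G(0,Q)\le\rho Q$, and $G(0,\tau)/\tau\to1$ because $x$ is bounded. This contradicts Step 2.
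\end{proof}

\begin{lemma}
\label{log}
An $\epsilon$-orbit of diameter at most $H\epsilon$ satisfies $\Phi(h)\le2n\Phi(1)+65n^2\epsilon h\ln(2eH)$ for all $h\ge1$.
\end{lemma}

\begin{proof}
Let $h\ge2n$ and fix $t$. Put $t_i=t-i\lfloor h/2n\rfloor$ for $0\le i\le2n$. By \eqref{nonexp}, each vector $x_{t_i}-x_{t_i-h}$ has norm at least $\|x_t-x_{t-h}\|-2\epsilon h$. Two of them, with indices $i<j$, attain their norm at the same state with the same sign. Their sum equals $(x_{t_i}-x_{t_j-h})+(x_{t_j}-x_{t_i-h})$, which involves the lags $h+q$ and $h-q$ for $q=t_i-t_j$. Taking the supremum over $t$, we find an integer $q\in[h/4n,h]$ with
\begin{equation}
\Phi(h+q)+\Phi(h-q)-2\Phi(h)\ge-4\epsilon h.\label{second}
\end{equation}
Let $\psi(h)=65n^2\epsilon h\ln(2eH/h)$ and $\psi(0)=0$. Since $(1+u)\ln(1+u)+(1-u)\ln(1-u)\ge u^2$ on $[0,1]$, the same second difference of $\psi$ is at most $-65n^2\epsilon q^2/h<-4\epsilon h$.

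Let $h_0$ maximize $\Phi-\psi$ over the integers of $[0,2H]$. This function vanishes at $0$ and is negative on $[H,2H]$, so $h_0<H$. If $h_0\ge2n$, then \eqref{second} gives a larger value at $h_0+q$ or $h_0-q$. Hence $h_0<2n$, and $\Phi-\psi\le\Phi(h_0)\le2n\Phi(1)$ on $[0,2H]$. For $h>2H$ the lemma follows from the bound on the diameter.
\end{proof}

The last lemma accounts for the repeated square roots in part (c). From now on, $O_n(\cdot)$ hides factors that depend only on $n$.

\begin{lemma}
\label{root}
An $M$-periodic $\epsilon$-orbit of diameter at most $D$, where $D\ge\epsilon$, satisfies $\Phi(L)=O_n(\sqrt{D\epsilon})$.
\end{lemma}

\begin{proof}
Choose $t$, $s$ and $\theta=\pm L$ with $f_{t,s}(\theta)=\Phi(L)$. Run the Markov chain $X_0=s$, $X_{u+1}\sim P_{t-u}(X_u,\cdot)$ for $U=n\lceil\sqrt{D/\epsilon}\rceil$ steps, and put $Y_u(h)=f_{t-u,X_u}(h)$ for $h\in\Z/M\Z$.

Fix $h$. The process $Y_u=Y_u(h)$ takes at most $nM$ values, all in $[-D,D]$. By \eqref{conv}, its conditional expected increments are at least $-2\epsilon$. By Jensen's inequality, the same holds for $(Y_u-y)^+$, for each such value $y$. When $Y_u=y$, the increment of this last process is $(Y_{u+1}-Y_u)^+$. Therefore
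\[
\sum_{u<U}\mathbb E\bigl[\mathbf 1[Y_u=y]\,(Y_{u+1}-Y_u)^+\bigr]\le2D+2\epsilon U.
\]
Sum over $y$ and $h$, and use $\mathbb E(Y_{u+1}-Y_u)^-\le\mathbb E(Y_{u+1}-Y_u)^++2\epsilon$. This gives
\[
\mathbb E\sum_{u<U}\sum_h|Y_{u+1}(h)-Y_u(h)|=O_n(D+\epsilon U).
\]
So on some block of $n$ consecutive steps, the expected variation is $O_n(\sqrt{D\epsilon})$. Also, $\Phi(L)-Y_u(\theta)$ is nonnegative with expectation at most $2\epsilon U$. Hence there is a sample path on which the variation over the block, and $\Phi(L)-Y_u(\theta)$ at each of its $n+1$ times, are at most some $\eta=O_n(\sqrt{D\epsilon})$.

On this path a state repeats within the block: $X_u=X_{u+c}=s'$ with $1\le c\le n$. Let $\varphi(h)=x_{t-u+h}(s')-x_{t-u+h-c}(s')$. Then $|\varphi(h)-\varphi(0)|=|Y_u(h)-Y_{u+c}(h)|\le\eta$. Since $\varphi$ has mean zero over a period, $|\varphi|\le2\eta$. As $c\mid L$, telescoping gives $|Y_u(\theta)|\le2L\eta$, and so $\Phi(L)\le(2L+1)\eta$.
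\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
It suffices to bound $\sigma(m)$ for the orbit $x$ of Lemma~\ref{reduce}.

(a) Iterating Lemma~\ref{long} gives $\sigma(Q^iM)\le\max\{(1-\rho)^i\sigma(M),\epsilon/\rho\}$. In Lemma~\ref{short}, take $B=Q^i$ with $(1-\rho)^i\le1/8$. Then take $W=Q^{i'}M\ge4R$ with $R^{\kappa_0}(1-\rho)^{i'}\le1/4$. These choices depend only on $n$, and they give $\sigma(M)\le\frac12\sigma(M)+O_n(\epsilon)$. Hence $\sigma(m)\le\sigma(M)=O_n(\epsilon)$ whenever $M\mid m$.

(b) Let $\lambda=65n^2\epsilon\ln(2eH)$. Lemma~\ref{log}, applied to the $M\epsilon$-orbits $(x_{t+Mi})_i$, gives
\begin{equation}
\sigma(hM)\le\frac{2n}h\sigma(M)+\lambda\qquad(h\ge1).\label{slow}
\end{equation}
In Lemma~\ref{short}, take $B=16n$, so that $R=17nM$, and take $W=\lceil8nR^{\kappa_0}\rceil M$. Then
\[
\sigma(M)\le\tfrac12\sigma(M)+(2+R^{\kappa_0})\lambda+R^{\kappa_0}W\epsilon.
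\]
As $M\le n!$, we get $\sigma(M)\le(2n)^{O(n)}\lambda$. Using \eqref{slow} again with $h=m/M$ gives $\sigma(m)\le(1+(2n)^{\kappa n}/m)\lambda$.

(c) If $j\ge n$, then $M\mid L^j$ and (a) applies. So let $j<n$. Fix $t_0$, and let $z$ be the $M$-periodic sequence that agrees with $x$ at times $t_0,\dots,t_0+M-1$. It is an $(\epsilon+\Phi(M))$-orbit, and $\Phi(M)=O_n(\epsilon)$ by the proof of (a). Let $D_i$ be the largest diameter of the subsequences $(z_{t+lL^i})_{l\in\Z}$, so that $D_0\le H\epsilon$. For $i<j$ these subsequences are $M$-periodic $O_n(\epsilon)$-orbits. Lemma~\ref{root} bounds their increments at lag $L$, and by periodicity $D_{i+1}$ is at most $M$ times the largest such increment. Thus $D_{i+1}=O_n(\sqrt{D_i\epsilon}+\epsilon)$, and $D_j=O_n(\epsilon H^{2^{-j}})$ by induction. If $L^j\mid m$, then
\[
\|x_{t_0+m}-x_{t_0}\|\le\|x_{t_0+m}-z_{t_0+m}\|+\|z_{t_0+m}-z_{t_0}\|\le\frac mM\Phi(M)+D_j.
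\]
Since $t_0$ is arbitrary, $\sigma(m)=O_n\bigl(\epsilon(1+H^{2^{-j}}/m)\bigr)$.
\end{proof}

The theorem extends to MDPs with any number of states whose transition laws are mixtures $\sum_{i=1}^n\phi_i(s,a)\mu_i$ of $n$ fixed distributions, at the price of replacing $K$ by $K+1$. Indeed, let $Q_*$ be the optimal action-value function and put $V(y)(s)=\max_a[Q_*(s,a)+\phi(s,a)\cdot y]-v_*(s)$. In Lemma~\ref{reduce}, take $x_t(i)=\mu_i\cdot(w_t-v_*)$ and $F(y)(i)=\mu_i\cdot V(y)$. Since $Tw_t-v_*=V(\gamma x_t)$, this is again an $\epsilon$-orbit in $\R^n$ of diameter at most $H\epsilon$, and $\|w_k-w_{k-m}\|\le\Phi(m)+\epsilon$. The rest of the argument is unchanged.

\medskip
We close with the relation to earlier work. The policy $\pi_{k,m}$ and the comparison of its value with $v_k$ in Lemma~\ref{reduce} come from \cite{scherrer,sl}. Lesner and Scherrer \cite{ls} extended the bound to Modified Policy Iteration and proved its tightness. Xi and Xie \cite{xx} recently showed that sampling noise can sustain a cycle of fitted Q-iteration that makes its last greedy policy poor; Proposition~\ref{tight} also rests on a cycle sustained by the errors. For exact undiscounted iteration, asymptotic periodicity is classical. It was proved by Schweitzer and Federgruen \cite{sf} for MDPs, and by Nussbaum \cite{nussbaum} and Sine \cite{sine} for bounded orbits of max-norm nonexpansive maps. Akian and Gaubert \cite[Corollary 5.6]{ag} showed that the periods of the maps $F$ considered here are the orders of the permutations of $n$ letters, and therefore divide $L_n$. These results concern error-free orbits of one fixed map. Proposition~\ref{counter} shows that $L_n$ no longer suffices for a bound that is linear in the errors and uniform over MDPs. Among our tools, the merging of overlapping intervals in Lemmas~\ref{long} and~\ref{log} is inspired by the additive chains used to bound exact periods (see \cite{bw}). The random weights of Lemma~\ref{short} are in the spirit of the isolation lemma \cite{mvv}, and the variation estimate in Lemma~\ref{root} adapts Doob's upcrossing argument. We are not aware of an earlier guarantee for $\pi_{k,m}$ that is linear in the horizon, uniformly over $n$-state MDPs, with $m$ independent of $\gamma$.

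\end{document}
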